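\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\mr}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\oS}{\overline{\Sigma}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Blaschke--Santal\'o and reverse Hausdorff--Young inequalities]{Blaschke--Santal\'o inequalities with cooperative weights and the sharp reverse Hausdorff--Young inequality on Weyl chambers}
\author{Claude}
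\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the sharp Blaschke--Santal\'o inequality on simplicial cones without obtuse dihedral angles, for homogeneous weights $w$ that satisfy a sign condition on the mixed second derivatives of $\log w$ and a mild regularity assumption. No centering or log-concavity is needed. The class contains the Dunkl-type weights of all essential finite reflection groups, with all nonnegative multiplicities. For the corresponding weighted Gaussian measures we deduce the symmetrized Talagrand inequality, the Poincar\'e inequality with the optimal constant $2$, and the stability of the Heisenberg Uncertainty Principle with constant $2$. For Dunkl-type weights we also prove the sharp $L^p$--$L^{p'}$ inequality, $0<p<1$, for the Dunkl--Laplace transform of invariant functions, and we show that its optimizers are Gaussians. This gives the exact range of exponents $q<0<p$ for reverse hypercontractivity on a Weyl chamber. The proofs rest on a Perron--Frobenius argument for vector fields.
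\end{abstract}
\maketitle

\section{Introduction}

Let $a_1,\dots,a_n$ be a basis of $\mr^n$ with $a_i\cdot a_j\le 0$ for $i\ne j$, let $b_1,\dots,b_n$ be the dual basis, and put
\[
\Sigma:=\{x\in\mr^n:\ a_j\cdot x>0\ \text{ for all } j\}.
\]
Thus $\Sigma$ is a simplicial cone without obtuse dihedral angles, with inner normals $a_j$ and edges $b_j$. Let $B$ be the open unit ball. We consider positive weights $w\in C^2(\Sigma)$, homogeneous of degree $\alpha\ge0$, such that $w$ is bounded and $\nabla w$ is integrable on $B\cap\Sigma$. We call such a weight \emph{cooperative} if
\[
\partial_{a_i}\partial_{b_j}\log w\ge 0\quad\text{on }\Sigma\quad\text{for all } i\ne j. \tag{C}\label{C}
\]
In the coordinates $a_j\cdot x$, this says that $\dot x=\nabla\log w(x)$ is a cooperative system of differential equations. The main examples, verified in Lemma \ref{Lex}, are the following.
\begin{itemize}
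\item \emph{Monomial weights} $x_1^{\alpha_1}\cdots x_n^{\alpha_n}$, $\alpha_i\ge0$, on the positive orthant.
\item \emph{Dunkl-type weights} $w(x)=\prod_{\beta\in R_+}|\beta\cdot x|^{2k_\beta}$. Here $R$ is a root system, not necessarily crystallographic, $G$ is its reflection group, and $k\ge0$ is $G$-invariant. We always assume that $R$ spans $\mr^n$. The $a_j$ are the simple roots and $\Sigma$ is the Weyl chamber.
\item \emph{Log-gases with arbitrary charges} $m_0,\dots,m_n>0$: the weight $\prod_{i<j}(x_i-x_j)^{m_im_j}$ on $\{x_0>\dots>x_n,\ \sum m_ix_i=0\}$, with the scalar product $\sum m_ix_iy_i$.
\item \emph{Products} of cooperative weights, and $|x|^{-s}w$ with $w$ cooperative and $0\le s\le\alpha$. The latter weights need not be log-concave.
\end{itemize}
Join the indices $i$ and $j$ when the inequality in \eqref{C} is strict throughout $\Sigma$. We call $w$ \emph{strictly cooperative} if this graph is connected and $w$ extends continuously by zero to $\partial\Sigma$. We write $N=n+\alpha$ and
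\[
d\nu=\frac{w(x)\,dx}{\int_\Sigma w(x)e^{-|x|^2/2}\,dx},\qquad d\mu_w=e^{-|x|^2/2}\,d\nu .
\]

Lam, Lu and Russanov \cite{LLR} derived Beckner, Poincar\'e and logarithmic Sobolev inequalities for weighted Gaussian measures from the curvature-dimension condition. For log-concave homogeneous weights their constants are the Gaussian ones, and they proved sharpness for partial weights, where the measure has a Gaussian factor. In \cite{LLR2} they found that the spectral gap doubles for monomial weights with all exponents positive, and they improved the bound for homogeneous weights satisfying a scale-invariant Hessian condition. Pointwise curvature does not detect this gain. Neither does the logarithmic Sobolev inequality: testing it on dilates of $\mu_w$ shows that its constant never improves.

This raises the question of which nonlinear inequalities lie behind the doubled gap, and which weights satisfy them. We have three aims. The first is a Blaschke--Santal\'o inequality for all cooperative weights. The second is to derive from it sharp transport and Poincar\'e inequalities for $\mu_w$. The third is a sharp inequality of Beckner's Hausdorff--Young type for Dunkl-type weights, which describes the extra smoothing of the associated semigroup.

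\medskip

The functional Blaschke--Santal\'o inequality states that $\int f\int g\le(2\pi)^n$ if $f(x)g(y)\le e^{-x\cdot y}$ on $\mr^n\times\mr^n$ and $f$ is even or centered \cite{Ball,AKM,FM,Lehec}. Klartag \cite{Kl} extended it to even log-concave weights. On the orthant, monomial weights are handled by the Pr\'ekopa--Leindler inequality in logarithmic coordinates, as in \cite{FM}. Other weighted versions are studied in \cite{CKLR,Ko,KLR}. A general Dunkl-type weight falls outside both classical mechanisms. It is not log-concave on $\mr^n$, and on $\Sigma$ its logarithm is a \emph{convex} function of the variables $\log(a_j\cdot x)$. Our first main result is as follows.

\begin{theorem}\label{T1}
Let $w$ be cooperative. If $f,g:\Sigma\to[0,\infty)$ are measurable and $f(x)g(y)\le e^{-x\cdot y}$ for all $x,y\in\Sigma$, then
\begin{equation}\label{BS}
\int_\Sigma f\,d\nu\int_\Sigma g\,d\nu\le 1 .
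\end{equation}
If $K,L\subset\Sigma$ are measurable and $x\cdot y\le1$ on $K\times L$, then
\begin{equation}\label{BSset}
\nu(K)\,\nu(L)\le\nu(B\cap\Sigma)^2 .
\end{equation}
Equality holds for $f=ce^{-\lambda|x|^2/2}$, $g=c^{-1}e^{-|y|^2/(2\lambda)}$ and for $K=\lambda B\cap\Sigma$, $L=\lambda^{-1}B\cap\Sigma$, where $c,\lambda>0$. If $w$ is strictly cooperative, these are the only cases of equality, up to null sets.
\end{theorem}

In particular, we obtain

\begin{corollary}\label{C1}
Let $w$ be a Dunkl-type weight and let $K\subset\mr^n$ be a $G$-invariant convex body with polar $K^\circ$. Then
\[
\int_K w\,dx\int_{K^\circ}w\,dx\le\Bigl(\int_B w\,dx\Bigr)^2 .
\]
If $R$ is irreducible and $k>0$, equality holds only when $K$ is a ball.
\end{corollary}

We turn to the second aim. Fathi \cite{Fa} showed that the Blaschke--Santal\'o inequality is dual to a symmetrized form of Talagrand's Gaussian transport inequality, in which one of the two measures has to be centered. For cooperative weights no such constraint is needed. Let $W_2$ be the quadratic Wasserstein distance and $\Ent(\cdot\,|\,\mu_w)$ the relative entropy. Following \cite{LLR}, we denote the deficit in the weighted Heisenberg Uncertainty Principle (HUP) by
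\[
\delta_w(f):=\Bigl(\int_\Sigma|\nabla f|^2w\,dx\Bigr)^{\frac12}\Bigl(\int_\Sigma|x|^2f^2w\,dx\Bigr)^{\frac12}-\frac N2\int_\Sigma f^2w\,dx .
\]

\begin{theorem}\label{T2}
Let $w$ be cooperative. For all probability measures $\rho_1,\rho_2$ on $\Sigma$,
\begin{equation}\label{Tal}
W_2^2(\rho_1,\rho_2)\le 2\Ent(\rho_1\,|\,\mu_w)+2\Ent(\rho_2\,|\,\mu_w).
\end{equation}
For all $f\in C_0^\infty(\oS)$,
\begin{equation}\label{Poi}
\int_\Sigma|\nabla f|^2\,d\mu_w\ge2\Var_{\mu_w}(f)
\end{equation}
and
\begin{equation}\label{HUP}
\delta_w(f)\ge 2\inf_{c\in\mr,\ \lambda>0}\int_\Sigma\Bigl|f-ce^{-\frac{|x|^2}{2\lambda^2}}\Bigr|^2w\,dx .
\end{equation}
The constants in \eqref{Tal} and \eqref{Poi} are optimal for every such $w$.
\end{theorem}

For log-concave $w$, the curvature bound gives \eqref{Poi} and \eqref{HUP} with $1$ in place of $2$ \cite{LLR}. Together with the triangle inequality, it gives \eqref{Tal} with $4$ in place of $2$. Inequality \eqref{Poi} was known for monomial weights \cite{LLR2}, and for Dunkl-type weights it can be read off from the explicit spectrum \cite{R98}. For the Hermite ensembles of random matrix theory, at every inverse temperature $2k$, we get

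\begin{corollary}\label{C2}
Let $k\ge0$, and let $\mu$ be the probability measure on $\{x_1>\dots>x_n\}$ with density proportional to $e^{-|x|^2/2}\prod_{i<j}(x_i-x_j)^{2k}$. Then \eqref{Tal} holds with $\mu$ in place of $\mu_w$ whenever $\int(x_1+\dots+x_n)\,d\rho_1=0$.
\end{corollary}

Neither structural hypothesis can be dropped from Theorems \ref{T1} and \ref{T2}. For $w=1$ on a planar sector of angle $\vartheta\in(\pi/2,\pi)$, the spectral gap is $\pi/\vartheta<2$. For the log-concave weight $x_1^\alpha$ on the acute sector $|x_2|<x_1/2$, the variance of $x_2$ tends to $1$ as $\alpha\to\infty$, so \eqref{Poi} fails for large $\alpha$.

\medskip

Our third aim concerns Dunkl-type weights. Beckner \cite{Be} proved that Gaussians are optimal in the Hausdorff--Young inequality. Nakamura and Tsuji \cite{NT} found the counterpart of this theorem for $0<p<1$, in which the Fourier transform is replaced by the Laplace transform and the inequality is reversed. Their result is for even functions, and it yields the Blaschke--Santal\'o inequality as $p\to0$. Cordero-Erausquin, Fradelizi and Langharst \cite{CFL} replaced evenness by a centering condition.

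Let $E$ be the Dunkl kernel, recalled in Section \ref{S4}. For measurable $f\ge0$ on $\Sigma$, or equivalently for $G$-invariant $f\ge0$ on $\mr^n$, define
\[
\cL f(y):=\int_\Sigma J(x,y)f(x)\,d\nu(x),\qquad J(x,y):=\frac1{|G|}\sum_{\sigma\in G}E(\sigma x,y).
\]
We write $\|f\|_p=(\int_\Sigma f^p\,d\nu)^{1/p}$ for every real $p\ne0$.

\begin{theorem}\label{T3}
Let $w$ be a Dunkl-type weight, $0<p<1$ and $q=\frac p{p-1}$. For every $f\ge0$ on $\Sigma$ with $0<\|f\|_p<\infty$,
\begin{equation}\label{HY}
\|\cL f\|_q\ge\Bigl(\frac{p^{1/p}}{|q|^{1/q}}\Bigr)^{\frac N2}\|f\|_p .
\end{equation}
Equality holds if and only if $f(x)=ce^{-Ax\cdot x/2}$ a.e., where $c>0$ and $A$ acts as a positive scalar on the span of each irreducible component of $R$.
\end{theorem}

This is Beckner's constant in dimension $N=n+\alpha$. Now let $P_t$ be the radial Dunkl Ornstein--Uhlenbeck semigroup on $\Sigma$, with generator $\Delta-x\cdot\nabla+\nabla\log w\cdot\nabla$.

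\begin{theorem}\label{T4}
Let $w$ be a Dunkl-type weight, $t>0$ and $q<0<p$. The inequality
\[
\|P_tf\|_{L^q(\mu_w)}\ge\|f\|_{L^p(\mu_w)}
\]
holds for all $f\ge0$ on $\Sigma$ if and only if $p\le1-e^{-2t}$ and $q\ge1-e^{2t}$.
\end{theorem}

The logarithmic Sobolev inequality gives only Borell's range $1-q\le e^{2t}(1-p)$ \cite{Bo,BGL}. For $q=-p$ and $p\to0$, Theorem \ref{T4} halves the time that this range requires.

Some special cases reduce to Euclidean results. If $k=0$, or if the numbers $2k_\beta$ are the root multiplicities of a Riemannian symmetric space, then functions on $\Sigma$ lift to centered functions on a Euclidean space, and \cite{AKM,CFL} apply. In type $A$ this covers only a few values of $k$. In type $B$, one can also deduce \eqref{BS} from the monomial case by means of the bidiagonal model of \cite{DE}. For general root systems and multiplicities we know of no earlier proof of \eqref{BS}, \eqref{Tal} or \eqref{HY}. We do not treat non-invariant functions or the oscillatory Dunkl transform.

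The proofs of Theorems \ref{T1} and \ref{T3} share one idea. If $e^{-\varphi}$ is an optimizer, then by homogeneity the vector fields $x$ and $\nabla\varphi$ solve the same linear system. Condition \eqref{C} makes this system order preserving for the cone $\Sigma$, and both fields take their values in $\oS$. A Perron--Frobenius argument, which we carry out in the manner of Kato's inequality \cite{Ka}, forces their components to be proportional. For Theorem \ref{T1} we start from the observation of Kolesnikov and Werner \cite{KW}, developed in \cite{CKLR}, that optimizers solve an optimal transport problem. We need no regularity theory for that problem.

Section \ref{S2} contains the proof of the Blaschke--Santal\'o inequality. In Section \ref{S3} we deduce the transport and Poincar\'e inequalities and the stability of the HUP. Section \ref{S4} treats the Dunkl--Laplace transform and reverse hypercontractivity.

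\section{Blaschke--Santal\'o inequalities with cooperative weights---Proofs of Theorem \ref{T1} and Corollary \ref{C1}}\label{S2}

\subsection{The sign condition}
Since $a_i\cdot a_j\le0$ for $i\neq j$, the inverse Gram matrix $(b_i\cdot b_j)$ has nonnegative entries. As $\oS$ is generated by the $b_j$, it follows that
\begin{equation}\label{acute}
x\cdot z>0\qquad\text{for all }x\in\Sigma,\ z\in\oS\setminus\{0\}.
\end{equation}

\begin{lemma}\label{Lex}
The weights listed in the Introduction are cooperative. A Dunkl-type weight with $R$ irreducible and $k>0$ is strictly cooperative.
\end{lemma}

\begin{proof}
The boundedness and integrability requirements are elementary, so we check \eqref{C}. Monomial weights are of Dunkl type. For a Dunkl-type weight and $i\ne j$,
\[
-\partial_{a_i}\partial_{b_j}\log w(x)=\sum_{\beta\in R_+}2k_\beta\frac{(\beta\cdot a_i)(\beta\cdot b_j)}{(\beta\cdot x)^2}.
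\]
The root $\beta=a_i$ contributes nothing. The reflection $\sigma$ in $a_i^\perp$ permutes the other positive roots. It changes the sign of $\beta\cdot a_i$, and it preserves both $k_\beta$ and $\beta\cdot b_j\ge0$. If $\beta\cdot a_i>0$, then $0<\sigma\beta\cdot x<\beta\cdot x$. Hence each pair $\{\beta,\sigma\beta\}$ makes a nonpositive contribution. If $k>0$ and $a_i\cdot a_j<0$, the pair $\{a_j,\sigma a_j\}$ makes a negative one. The Coxeter graph of an irreducible root system is connected, so the last assertion follows.

For the log-gas, the normal to the wall $x_i=x_{i+1}$ is $a=e_i/m_i-e_{i+1}/m_{i+1}$, and distinct normals have nonpositive scalar products. An edge $v$ in this wall satisfies $v_0\ge\dots\ge v_n$ and $v_i=v_{i+1}$. Then
\[
\partial_a\partial_v\log w=\sum_{l\ne i,i+1}m_l(v_l-v_i)\bigl[(x_i-x_l)^{-2}-(x_{i+1}-x_l)^{-2}\bigr],
\]
and every term is nonnegative. Finally, \eqref{C} is preserved under products, and $-\partial_{a_i}\partial_{b_j}\log|x|=2(a_i\cdot x)(b_j\cdot x)|x|^{-4}>0$ for $i\ne j$.
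\end{proof}

From now on, for a vector $F\in\mr^n$ we use the two sets of coordinates
\[
F_j:=a_j\cdot F,\qquad F^j:=b_j\cdot F,\qquad\text{so that}\qquad F=\sum_jF_jb_j=\sum_jF^ja_j .
\]
Both are positive on $\Sigma$. For a symmetric matrix $M$ and $F,H\in\mr^n$, put
\[
\cK_M(F,H):=\sum_j\Bigl(\sgn(F_j)\,H^j\,a_j\cdot MF-|F_j|\,b_j\cdot MH\Bigr),\qquad\sgn0:=0 .
\]

\begin{lemma}\label{LK}
Assume that $a_j\cdot Mb_i\le0$ for all $i\ne j$ and that $H\in\Sigma$. Then $\cK_M(F,H)\ge0$. The inequality is strict if $a_j\cdot Mb_i<0$ and $F_iF_j<0$ for some $i\neq j$.
\end{lemma}

\begin{proof}
Insert $F=\sum F_ib_i$ in the first term and $H=\sum H^ia_i$ in the second. The diagonal terms cancel, and there remains
\[
\cK_M(F,H)=\sum_{i\ne j}(-a_j\cdot Mb_i)\,H^j\bigl(|F_i|-\sgn(F_j)F_i\bigr).\qedhere
\]
\end{proof}

\subsection{An inequality for extremal pairs}
Let $\Omega\subset\Sigma$ be open and convex, and let $V\in C^2(\Omega)$. A \emph{dual pair} consists of two finite functions on $\mr^n$ such that
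\begin{equation}\label{dual}
\varphi(x)=\sup_{y\in\Omega}\bigl(x\cdot y-\psi(y)\bigr),\qquad\psi(y)=\sup_{x\in\Omega}\bigl(x\cdot y-\varphi(x)\bigr).
\end{equation}
They are convex and their gradients lie in $\overline\Omega$. The pair is \emph{extremal} if $(e^{-\varphi},e^{-\psi})$ maximizes $\int_\Omega fe^{-V}\int_\Omega ge^{-V}$ among all $f,g\geq 0$ with $f(x)g(y)\le e^{-x\cdot y}$ on $\Omega\times\Omega$. We need two settings:
\begin{itemize}
\item[(a)] $\Omega$ is bounded and $e^{-V}\mathbf 1_\Omega\in W^{1,1}(\mr^n)$;
\item[(b)] $\Omega=\Sigma$, $e^{-V}$ is a strictly cooperative weight, and $\varphi,\psi$ are homogeneous of degree $2$ and positive on $\oS\setminus\{0\}$.
\end{itemize}
For $x,y\in\Omega$, set $z_t=(1-t)x+ty$ and
\[
M(x,y):=\int_0^1\nabla^2V(z_t)\,dt,\qquad\Xi(x,y):=\int_0^1\bigl(\nabla^2V(z_t)z_t+\nabla V(z_t)\bigr)\,dt .
\]
Note that $\Xi$ is an average of the gradient of $z\mapsto z\cdot\nabla V(z)$. It vanishes when $e^{-V}$ is homogeneous.

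\begin{proposition}\label{P}
Let $(\varphi,\psi)$ be an extremal dual pair in setting (a) or (b). Then $y=\nabla\varphi(x)$ belongs to $\Omega$ for a.e. $x\in\Omega$. With $F=y-x$ and $H=y+x$,
\begin{equation}\label{key}
\int_\Omega\Bigl(\cK_{M(x,y)}(F,H)+2\sum_j|F_j|\,\Xi^j(x,y)\Bigr)e^{-\varphi(x)-V(x)}\,dx\le0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho_1$ and $\rho_2$ be the probability densities proportional to $e^{-\varphi-V}\mathbf 1_\Omega$ and $e^{-\psi-V}\mathbf 1_\Omega$. In both settings $\rho_i\in W^{1,1}(\mr^n)$, all moments of $\rho_i+|\nabla\rho_i|$ are finite, and $\nabla\varphi$, $\nabla\psi$ grow at most linearly.

\emph{Step 1: the Euler--Lagrange equation.} This step is standard; see \cite{Ga,KW}. For $u\in C_c(\mr^n)$, let
\[
\varphi_t(x)=\max_{y\in\overline\Omega}\bigl(x\cdot y-\psi(y)-tu(y)\bigr).
\]
Then $|\varphi_t-\varphi|\le|t|\,\|u\|_\infty$. If $\varphi$ is differentiable at $x$, the only maximizer for $t=0$ is $\nabla\varphi(x)$, and therefore $\partial_t\varphi_t(x)|_{t=0}=-u(\nabla\varphi(x))$. The pair $(e^{-\varphi_t},e^{-\psi-tu})$ is admissible, so extremality gives
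\[
\int u(\nabla\varphi)\,\rho_1\,dx=\int u\,\rho_2\,dy .
\]
Thus the law $\pi$ of $(x,\nabla\varphi(x))$ under $\rho_1$ has marginals $\rho_1$ and $\rho_2$.

If $x\in\Omega$ and $y=\nabla\varphi(x)$, then $\varphi(x)+\psi(y)=x\cdot y$, so $x\in\partial\psi(y)$ by \eqref{dual}. By Alexandrov's theorem \cite[Theorem 14.25]{Vi}, the subdifferential of a convex function has a first-order expansion at almost every point. Both marginals of $\pi$ are absolutely continuous, so we may compose the two expansions. We find that, $\pi$-a.e.,
\[
x=\nabla\psi(y),\qquad S:=\nabla^2\varphi(x)>0,\qquad\nabla^2\psi(y)=S^{-1}.
\]

\emph{Step 2: two test fields.} Fix $\tau>0$ and let $\Theta(s)=\sqrt{s^2+\tau^2}$. Regard $F=y-x$ and $H=y+x$ as functions of two independent variables, and put
\begin{align*}
X&=\sum_j\Theta'(F_j)H^ja_j, & Y&=\sum_j\Theta(F_j)\,b_j,\\
Q&=\sum_j\Theta''(F_j)H^ja_ja_j^T, & Z&=\sum_j\Theta'(F_j)\,a_jb_j^T .
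\end{align*}
For $x,y\in\oS$ the matrix $Q$ is positive semidefinite. The Jacobian matrices of $X$ and $Y$ are $D_yX=Q+Z$, $D_xX=-Q+Z$ and $D_yY=-D_xY=Z^T$. Hence the fields $U_1=X-Y$ and $U_2=-X-Y$ satisfy
\begin{equation}\label{jac}
D_yU_1=Q+Z-Z^T,\qquad D_xU_2=Q-Z+Z^T,\qquad\dv_xU_1+\dv_yU_2=-2\tr Q .
\end{equation}

Let $\varphi^\delta$ be a standard mollification of $\varphi$. It is convex and its gradient lies in $\oS$. Integrate the divergence of $x\mapsto U_1(x,\nabla\varphi^\delta(x))$ against $\rho_1$. Since $Z-Z^T$ is antisymmetric, we obtain
\[
\int\bigl(\dv_xU_1+\tr(Q\nabla^2\varphi^\delta)\bigr)\rho_1\,dx=\int U_1\cdot(\nabla\varphi+\nabla V)\,\rho_1\,dx,
\]
where $U_1$, $\dv_xU_1$ and $Q$ are evaluated at $(x,\nabla\varphi^\delta(x))$. As $\delta\to0$, we have $\nabla\varphi^\delta\to\nabla\varphi$ and $\nabla^2\varphi^\delta\to S$ a.e. We apply Fatou's lemma to the nonnegative term $\tr(Q\nabla^2\varphi^\delta)$. We apply dominated convergence to the other terms, as $U_1$ and $\dv_xU_1$ grow at most linearly. The result is
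\[
\int\bigl(\dv_xU_1+\tr(QS)\bigr)\,d\pi\le\int U_1\cdot\bigl(y+\nabla V(x)\bigr)\,d\pi .
\]
The same argument for $y\mapsto U_2(\nabla\psi^\delta(y),y)$ and $\rho_2$ gives
\[
\int\bigl(\dv_yU_2+\tr(QS^{-1})\bigr)\,d\pi\le\int U_2\cdot\bigl(x+\nabla V(y)\bigr)\,d\pi .
\]
By \eqref{jac}, the left-hand sides add up to $\int\tr\bigl(Q(S+S^{-1}-2\mathbb I)\bigr)d\pi\ge0$. On the right,
\[
U_1\cdot y+U_2\cdot x=X\cdot F-Y\cdot H=\sum_j\bigl(F_j\Theta'(F_j)-\Theta(F_j)\bigr)H^j\le0 .
\]
Consequently,
\begin{equation}\label{pre}
\int\Bigl(X\cdot\bigl(\nabla V(y)-\nabla V(x)\bigr)+Y\cdot\bigl(\nabla V(x)+\nabla V(y)\bigr)\Bigr)d\pi\le0 .
\end{equation}

\emph{Step 3: the terms containing $V$.} Clearly $\nabla V(y)-\nabla V(x)=MF$. Since $H=2z_t+(1-2t)F$, an integration by parts in $t$ gives
\[
MH=2\Xi-2\int_0^1\nabla V(z_t)\,dt+\int_0^1(1-2t)\frac d{dt}\nabla V(z_t)\,dt=2\Xi-\nabla V(x)-\nabla V(y).
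\]
So the integrand in \eqref{pre} equals $X\cdot MF-Y\cdot MH+2Y\cdot\Xi$. As $\tau\to0$, it converges pointwise to $\cK_M(F,H)+2\sum|F_j|\Xi^j$. It is dominated $\pi$-a.e. by a multiple of $(1+|x|)|\nabla V(x)|+(1+|y|)|\nabla V(y)|$, which is $\pi$-integrable. This proves \eqref{key}.
\end{proof}

\subsection{The inequality and its optimizers}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: inequality \eqref{BS}.} Fix $\varepsilon,r>0$. Let $\Omega=\{x:0<x_l<r\text{ for all }l\}$ and
\[
V(x)=-\log w(x)+\sum_lh(x_l),\qquad h(s)=-\varepsilon\log\bigl(s(1-s/r)\bigr).
\]
The function $e^{-V}$ tends to zero at $\partial\Omega$ and its gradient is integrable, so we are in setting (a).

By taking conjugates, every admissible pair of nonzero functions is dominated on $\Omega$ by $(e^{-\varphi},e^{-\psi})$ for some dual pair. Dual pairs are uniformly Lipschitz, and we may normalize $\varphi(0)=0$. The Arzel\`a--Ascoli theorem therefore provides an extremal dual pair $(\varphi,\psi)$.

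For $i\ne j$, condition \eqref{C} gives
\[
a_j\cdot\nabla^2V\,b_i=-\partial_{a_j}\partial_{b_i}\log w+h''(x_i)\,a_i\cdot a_j\le0 .
\]
Hence $\cK_M(F,H)\ge0$ by Lemma \ref{LK}. By homogeneity,
\[
x\cdot\nabla V=-\alpha-n\varepsilon+\varepsilon\sum_l\frac{x_l}{r-x_l}.
\]
This has a positive derivative in each direction $b_j$, so $\Xi^j>0$. Proposition \ref{P} now forces $F=0$, that is, $\nabla\varphi(x)=x$ a.e. in $\Omega$. Thus $\varphi=\frac12|x|^2+c$ and $\psi=\frac12|y|^2-c$ on $\Omega$. Every admissible pair therefore satisfies
\[
\int_\Omega fe^{-V}\,dx\int_\Omega ge^{-V}\,dx\le\Bigl(\int_\Omega e^{-|x|^2/2}e^{-V}\,dx\Bigr)^2 .
\]
Letting $\varepsilon\to0$ and then $r\to\infty$, we obtain \eqref{BS}.

\emph{Step 2: inequality \eqref{BSset}.} We may assume that $K$ and $L$ are nonempty. Put $K'=L^\circ\cap\oS\supset K$ and $L'=(K')^\circ\cap\oS\supset L$. By \eqref{acute}, these convex sets are compact, and $K'=(L')^\circ\cap\oS$. On $\oS$, the support function $h_{L'}$ is the gauge of $K'$, and $h_{K'}$ is the gauge of $L'$. It follows that $\varphi=\frac12h_{L'}^2$ and $\psi=\frac12h_{K'}^2$ form a dual pair for $\Omega=\Sigma$. By homogeneity,
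\[
\int_\Sigma e^{-\varphi}\,d\nu=\frac{\nu(K')}{\nu(B\cap\Sigma)},\qquad\int_\Sigma e^{-\psi}\,d\nu=\frac{\nu(L')}{\nu(B\cap\Sigma)},
\]
so \eqref{BSset} follows from \eqref{BS}. Scaling shows that the functions and sets listed in the theorem give equality.

\emph{Step 3: equality in \eqref{BSset}.} Let $w$ be strictly cooperative and suppose that equality holds. Then $K'\setminus K$ and $L'\setminus L$ are null sets. For every $c>0$, the pair $(c\varphi,\psi/c)$ is an extremal dual pair in setting (b), where $\Xi=0$. Apply Proposition \ref{P} and Lemma \ref{LK} for all rational $c>0$. For a.e. $x$, and for all joined indices $i,j$, we get
\[
\bigl(c(\nabla\varphi)_i-x_i\bigr)\bigl(c(\nabla\varphi)_j-x_j\bigr)\ge0\qquad\text{for all rational }c>0.
\]
Hence the nonnegative numbers $(\nabla\varphi)_i/x_i$ and $(\nabla\varphi)_j/x_j$ coincide. The graph is connected, so $\nabla\varphi(x)$ is parallel to $x$ a.e. Thus $\varphi$ is radial on $\Sigma$, and $K'=\lambda\overline B\cap\oS$, $L'=\lambda^{-1}\overline B\cap\oS$ for some $\lambda>0$.

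\emph{Step 4: equality in \eqref{BS}.} We use the level-set argument of \cite{Ball,AKM}. Let $K_s=\{f>e^{-s}\}$ and $L_t=\{g>e^{-t}\}$, so that $x\cdot y\le s+t$ on $K_s\times L_t$. Define
\[
u(s)=e^{-s}\nu(K_s),\qquad v(t)=e^{-t}\nu(L_t),\qquad\chi(s)=e^{-s}(2s)_+^{N/2}\nu(B\cap\Sigma).
\]
Their integrals over $\mr$ are $\int f\,d\nu$, $\int g\,d\nu$ and $1$. By \eqref{BSset}, $u(s)v(t)\le\chi(\frac{s+t}2)^2$. Equality in \eqref{BS} is thus a case of equality in the one-dimensional Pr\'ekopa--Leindler inequality. By Dubuc's theorem \cite{Dub}, $u(s+s_0)=c\chi(s)$ and $v(s-s_0)=c^{-1}\chi(s)$ a.e., for some $c>0$ and $s_0\in\mr$.

For a.e. $s>0$, the sets $K_{s+s_0}$ and $(2s)^{-1}L_{s-s_0}$ then give equality in \eqref{BSset}. By Step 3, $K_{s+s_0}$ and $L_{s-s_0}$ are, up to null sets, centered balls intersected with $\Sigma$. Their measures show that the radii are proportional to $\sqrt s$. Hence $f=c_1e^{-\lambda_1|x|^2/2}$ and $g=c_2e^{-\lambda_2|y|^2/2}$ a.e. The constraint gives $c_1c_2\le1\le\lambda_1\lambda_2$, and equality in \eqref{BS} makes both products equal to $1$.
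\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
By Lemma \ref{Lex}, Theorem \ref{T1} applies to $K\cap\Sigma$ and $K^\circ\cap\Sigma$. Each of the $|G|$ chambers contributes equally to the three integrals.
\end{proof}

\section{Transport and Poincar\'e inequalities and the stability of HUP---Proofs of Theorem \ref{T2} and Corollary \ref{C2}}\label{S3}

The passage from \eqref{BS} to \eqref{Tal} and \eqref{Poi} is the same as in the Gaussian case \cite{Fa,CKLR}.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $u,v$ be bounded continuous functions on $\Sigma$ with $u(x)+v(y)\le\frac12|x-y|^2$. Applying \eqref{BS} to $e^{u-|x|^2/2}$ and $e^{v-|y|^2/2}$, we get
\begin{equation}\label{tau}
\log\int_\Sigma e^u\,d\mu_w+\log\int_\Sigma e^v\,d\mu_w\le0 .
\end{equation}
We have $\int u\,d\rho_1\le\Ent(\rho_1|\mu_w)+\log\int e^u\,d\mu_w$, and likewise for $v$ and $\rho_2$. So \eqref{Tal} follows from Kantorovich duality. If $\rho_1$ and $\rho_2$ are the images of $\mu_w$ under $x\mapsto\lambda x$ and $x\mapsto x/\lambda$, both sides of \eqref{Tal} equal $N(\lambda-\lambda^{-1})^2$.

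Next, let $f\in C_0^\infty(\oS)$, $C=\sup|\nabla^2f|$, and let $\varepsilon>0$ be small. By Taylor's formula and Young's inequality, we may take
\[
u=\varepsilon f,\qquad v=-\varepsilon f-\frac{\varepsilon^2|\nabla f|^2}{2(1-C\varepsilon)}
\]
in \eqref{tau}. The left-hand side is then $\varepsilon^2\bigl(\Var_{\mu_w}(f)-\frac12\int|\nabla f|^2d\mu_w\bigr)+O(\varepsilon^3)$, which proves \eqref{Poi}. For $f=|x|^2$, both sides of \eqref{Poi} equal $4N$. Cutting this function off shows that the constant is optimal.

Finally, let $f\ne0$ and $\lambda^4=\int|x|^2f^2w\,dx\big/\int|\nabla f|^2w\,dx$. We use the identity
\[
\delta_w(f)=\frac{\lambda^2}2\int_\Sigma\Bigl|\nabla\Bigl(fe^{\frac{|x|^2}{2\lambda^2}}\Bigr)\Bigr|^2e^{-\frac{|x|^2}{\lambda^2}}w\,dx
\]
of \cite[Proposition 3.1]{LLR}, which depends only on homogeneity. After scaling, \eqref{Poi} says that the measure $e^{-|x|^2/\lambda^2}w\,dx$ has spectral gap $4/\lambda^2$. Applying this to $fe^{|x|^2/(2\lambda^2)}$ gives \eqref{HUP}.
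\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Split $\mr^n$ into the line spanned by $(1,\dots,1)$ and its orthogonal complement. Then $\mu=\gamma_1\otimes\mu_w$, where $\gamma_1$ is the standard Gaussian measure on the line and $w$ is a Dunkl-type weight of type $A_{n-1}$. Couple the first marginals of $\rho_1$ and $\rho_2$ optimally. One of them is centered, so Fathi's inequality \cite{Fa} bounds the cost by twice the sum of their entropies relative to $\gamma_1$. Then couple the conditional measures optimally and use \eqref{Tal}. The chain rule for relative entropy finishes the proof.
\end{proof}

\section{The Dunkl--Laplace transform and reverse hypercontractivity---Proofs of Theorems \ref{T3} and \ref{T4}}\label{S4}

In this section $w$ is a Dunkl-type weight and $V=-\log w$. We extend $\nu$ and all functions on $\Sigma$ to $\mr^n$ by $G$-invariance. Vector fields are extended equivariantly, by $F(\sigma x)=\sigma F(x)$.

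\subsection{A positivity property of the Dunkl kernel}
Let $\sigma_\beta$ be the reflection in $\beta^\perp$. The Dunkl operators \cite{Dun} and the Dunkl Laplacian are
\begin{align*}
\mathcal D_\xi f&=\partial_\xi f+\sum_{\beta\in R_+}k_\beta(\beta\cdot\xi)\frac{f-f\circ\sigma_\beta}{\beta\cdot x},\\
\Delta_kf&=\Delta f-\nabla V\cdot\nabla f-\sum_{\beta\in R_+}k_\beta|\beta|^2\frac{f-f\circ\sigma_\beta}{(\beta\cdot x)^2}.
\end{align*}
We use the following known facts; see \cite{dJ,R98,R99} and the survey \cite{R03}.
\begin{itemize}
\item[(D1)] The kernel $E(\cdot,y)$ is the analytic solution of $\mathcal D_\xi f=(\xi\cdot y)f$, $\xi\in\mr^n$, with $f(0)=1$. It depends continuously on $k$ and factorizes over the irreducible components of $R$. Moreover, $E(x,y)=E(y,x)=E(\sigma x,\sigma y)$ and $E(tx,y)=E(x,ty)$.
\item[(D2)] $E(x,y)=\int e^{\xi\cdot y}\,d\eta_x(\xi)$ for a probability measure $\eta_x$ supported in the convex hull of the orbit $Gx$.
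\item[(D3)] The operators $\mathcal D_\xi$ are skew-symmetric with respect to $\nu$ on $\mr^n$, and $\cL(e^{-\lambda|x|^2/2})=\lambda^{-N/2}e^{|y|^2/(2\lambda)}$ for $\lambda>0$.
\item[(D4)] The heat kernel of $\Delta_k$ with respect to $\nu$ is a positive multiple of $t^{-N/2}e^{-(|x|^2+|y|^2)/4t}E(x,y/2t)$. For initial data in the Schwartz space, the solution is a $C^1$ function of $t\ge0$ with values in that space.
\end{itemize}
Alongside $J$, we introduce the matrix-valued kernel
\[
\bJ(x,y):=\frac1{|G|}\sum_{\sigma\in G}E(\sigma x,y)\,\sigma .
\]
Its operator norm is at most $J(x,y)$, and $\bJ(x,y)^T=\bJ(y,x)$.

\begin{proposition}\label{Ppos}
For all $x,y\in\Sigma$, the matrix $\bJ(x,y)$ maps $\oS$ into $\oS$.
\end{proposition}

\begin{proof}
By continuity we may assume that $k>0$, so that $w=0$ on $\partial\Sigma$. Fix $v\in\oS$ and $0\le\zeta\in C_c^\infty(\Sigma)$. Let $F(t,\cdot)$ solve the Dunkl heat equation componentwise, starting from the equivariant extension of $\zeta v$. Then $F$ is equivariant, and
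\begin{equation}\label{heatF}
F(t,y)=c\,t^{-N/2}\int_\Sigma e^{-\frac{|x|^2+|y|^2}{4t}}\,\bJ(x,y/2t)\,v\,\zeta(x)\,d\nu(x).
\end{equation}
Equivariance gives $|\beta|^2(F-F\circ\sigma_\beta)=2(\beta\cdot F)\beta$. Hence, on $\Sigma$,
\[
\partial_tF=L_0F-MF,\qquad L_0:=\Delta-\nabla V\cdot\nabla,\qquad M:=\nabla^2V .
\]
By homogeneity, $L_0x^j=-b_j\cdot\nabla V=b_j\cdot Mx$.

Let $\Theta(s)=\sqrt{s^2+\tau^2}-\tau-s$. By convexity, $\Theta'(F_j)L_0F_j\le L_0\Theta(F_j)$. Green's formula on $\Sigma$ has no boundary terms, since $w$ vanishes on $\partial\Sigma$. Therefore
\[
\frac d{dt}\int_\Sigma\sum_j\Theta(F_j)\,x^j\,d\nu\le\int_\Sigma\sum_j\Bigl(\Theta(F_j)\,b_j\cdot Mx-\Theta'(F_j)\,x^j\,a_j\cdot MF\Bigr)d\nu .
\]
As $\tau\to0$, the integrand on the right tends to
\[
-\cK_M(F,x)-F\cdot Mx+x\cdot MF=-\cK_M(F,x),
\]
which is nonpositive by Lemmas \ref{Lex} and \ref{LK}. The convergence is dominated, locally uniformly in $t$. Indeed, $\beta\cdot F$ vanishes on $\beta^\perp$, so $(\beta\cdot F)/(\beta\cdot x)$ is bounded and rapidly decreasing, while $w/(\beta\cdot x)$ is homogeneous and locally integrable.

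It follows that $\int_\Sigma\sum_j(|F_j|-F_j)x^j\,d\nu$ is nonincreasing in $t$. It vanishes at $t=0$, so $F(t,y)\in\oS$ for all $t>0$ and $y\in\Sigma$. Since $\zeta$ is arbitrary, the claim follows from \eqref{heatF}.
\end{proof}

We also need rough bounds on the scalar kernel.

\begin{lemma}\label{Lb}
We have $J(x,y)\le e^{x\cdot y}$ on $\Sigma\times\Sigma$. If $f\ge0$ and $x_0\in\Sigma$ lies in the support of $f\,d\nu$, then for every $\theta<1$ there is $c>0$ such that $\cL f(y)\ge ce^{\theta x_0\cdot y}$ on $\Sigma$.
\end{lemma}

\begin{proof}
The upper bound follows from (D2), because $\sigma x\cdot y\le x\cdot y$ for $x,y\in\Sigma$ and $\sigma\in G$. For the lower bound, use (D1) with $\xi=x$ at the point $tx$, together with $E>0$. This gives
\[
\frac d{dt}\log E(tx,y)\ge x\cdot y-\frac{\alpha}{2t}.
\]
Integrate over $[\varepsilon,1]$, and note that $E(\varepsilon x,y)\ge e^{-\varepsilon|x||y|}$ by (D2). We obtain
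\[
|G|\,J(x,y)\ge E(x,y)\ge\varepsilon^{\alpha/2}e^{x\cdot y-2\varepsilon|x||y|}.
\]
By \eqref{acute}, $x_0\cdot y\ge c_0|y|$ on $\Sigma$ for some $c_0>0$. It remains to take $\varepsilon$ small and to integrate over a small ball around $x_0$.
\end{proof}

\subsection{The sharp inequality}
Let $\mathcal A$ be the set of matrices $A$ described in Theorem \ref{T3}. These are exactly the positive definite matrices that commute with $G$. Indeed, every root is an eigenvector of such a matrix, and nonorthogonal roots have the same eigenvalue. For $A\in\mathcal A$ we have $J(Ax,y)=J(x,Ay)$, and $A$ multiplies $\nu$ by a constant. Since $\frac1p+\frac1q=1$, the quotient
\[
\mathcal R(f):=\|\cL f\|_q/\|f\|_p
\]
is unchanged when $f$ is replaced by $cf(A\,\cdot)$. By (D3), its value on the Gaussians in Theorem \ref{T3} is the constant in \eqref{HY}.

\begin{proof}[Proof of Theorem \ref{T3}]
It suffices to show that $\kappa:=\inf\mathcal R$ is attained and that every minimizer is one of these Gaussians.

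\emph{Step 1: reduction to log-concave functions.} Let $\mathcal R(f)<\infty$ and put $g=(\cL f)^{-1/(1-p)}$, with $g=0$ where $\cL f=\infty$. By (D2), $g$ is log-concave on $\mr^n$. By Lemma \ref{Lb}, it decays exponentially. Thus $0<\|g\|_p<\infty$. Fubini's theorem and the reverse H\"older inequality give
\begin{equation}\label{RH}
\|\cL f\|_q\|g\|_p=\int_\Sigma g\,\cL f\,d\nu=\int_\Sigma f\,\cL g\,d\nu\ge\|f\|_p\|\cL g\|_q .
\end{equation}
Hence $\mathcal R(g)\le\mathcal R(f)$.

\emph{Step 2: existence of a minimizer.} By Step 1, there is a minimizing sequence $(f_l)$ of invariant, log-concave, exponentially decaying functions. Every orbit of $G$ has its barycenter at $0$, so each $f_l$ is maximal there. Normalize $f_l(0)=1$. The John ellipsoid of the closure of $\{f_l\ge e^{-1}\}$ is $G$-invariant, so it equals $A_l\overline B$ with $A_l\in\mathcal A$. After replacing $f_l$ by $f_l(A_l\,\cdot)$, John's theorem and log-concavity give
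\[
e^{-1}\mathbf 1_B\le f_l\le e^{1-|x|/n}.
\]
A log-concave function is unimodal on lines. Its total variation on a unit cube is therefore at most $2n$ times its supremum on that cube. Hence a subsequence of $(f_l)$ converges a.e. to some $f$, and $\|f_l\|_p\to\|f\|_p>0$.

By Fatou's lemma, $\limsup(\cL f_l)^q\le(\cL f)^q$ pointwise. Moreover, $(\cL f_l)^q\le(e^{-1}\cL\mathbf 1_B)^q$, which is integrable by Lemma \ref{Lb}. Thus $\limsup\int(\cL f_l)^q\,d\nu\le\int(\cL f)^q\,d\nu<\infty$. As $q<0$, we conclude that $\mathcal R(f)=\kappa>0$.

\emph{Step 3: regularity of minimizers.} Let $f$ now be any minimizer, define $g$ as in Step 1, and normalize $\|f\|_p=\|g\|_p=1$. Equality holds in \eqref{RH}. So, after changing $f$ on a null set,
\begin{equation}\label{EL}
g^{1-p}=\kappa/\cL f,\qquad f^{1-p}=\kappa/\cL g .
\end{equation}
In particular, both functions are log-concave. Let $U\ne\emptyset$ be the interior of $\{g>0\}\cap\Sigma$, and fix $1<\lambda<\lambda'<\frac1{1-p}$. If $y_0\in U$, then Lemma \ref{Lb} and \eqref{EL} give
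\[
f(x)\le Ce^{-\lambda'x\cdot y_0}\quad\text{on }\Sigma .
\]
Hence $\cL f(\lambda y_0)<\infty$, that is, $g(\lambda y_0)>0$. This shows that $\lambda U\subset U$. Iterating, we see that $f$ decays faster than every exponential. By symmetry, so does $g$. By (D2) and \eqref{EL}, $f$ and $g$ are then positive and real analytic on $\mr^n$. The bound on the total variation in Step 2 shows that $|\nabla f|$ and $|\nabla g|$ are integrable against every exponential.

\emph{Step 4: two fixed vector fields.} For a vector field $F$ on $\Sigma$, define
\[
T_fF(y):=\frac1{\cL f(y)}\int_\Sigma\bJ(x,y)F(x)f(x)\,d\nu(x)=\frac{\int_{\mr^n}E(x,y)F(x)f(x)\,d\nu(x)}{\int_{\mr^n}E(x,y)f(x)\,d\nu(x)},
\]
and define $T_g$ in the same way. By \eqref{EL}, the probability measure $\kappa^{-1}J(x,y)f(x)g(y)\,d\nu\,d\nu$ on $\Sigma\times\Sigma$ has marginals $f^p\nu$ and $g^p\nu$. It follows that $T_f$ is a contraction from $L^2(f^p\nu;\mr^n)$ to $L^2(g^p\nu;\mr^n)$, with adjoint $T_g$.

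The range of each operator consists of smooth fields. Indeed, if $F\in L^2(f^p\nu;\mr^n)$, then $|F|f$ is $\nu$-integrable against every exponential by the Cauchy--Schwarz inequality, so we may differentiate under the integral.

Put $u=-\nabla\log f$ and $v=-\nabla\log g$. On invariant functions, $\mathcal D_\xi=\partial_\xi$. Applying this to $\cL f$, and using (D1) and \eqref{EL}, we get
\[
T_f(\id)=\nabla\log\cL f=(1-p)v .
\]
Applying it to $f$, and using the skew-symmetry in (D3) with a radial cutoff, we get
\[
\int_{\mr^n}E(x,y)\nabla f(x)\,d\nu(x)=-y\int_{\mr^n}E(x,y)f(x)\,d\nu(x),\qquad\text{that is,}\qquad T_fu=\id .
\]
In the same way, $T_g(\id)=(1-p)u$ and $T_gv=\id$. In particular $u\in L^2(f^p\nu;\mr^n)$, and the self-adjoint operator $\mathcal S:=(1-p)^{-1}T_gT_f$ satisfies
\[
\mathcal S(\id)=\id,\qquad\mathcal Su=u .
\]

\emph{Step 5: the Perron--Frobenius argument.} By Proposition \ref{Ppos}, $\mathcal S$ preserves the class of fields with values in $\oS$. Fix $c\in\mr$ and let
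\[
F=u-c\,\id,\qquad\widehat F=\sum_j|F_j|\,b_j .
\]
The fields $\widehat F\pm F$ take values in $\oS$, and $\mathcal SF=F$. Hence $\mathcal S\widehat F\pm F$ take values in $\oS$. Equivalently, $\mathcal S\widehat F-\widehat F$ takes values in $\oS$. On the other hand, $\mathcal S$ is self-adjoint and fixes $\id$, so
\[
\int_\Sigma(\mathcal S\widehat F-\widehat F)\cdot x\,f^p\,d\nu=0 .
\]
By \eqref{acute} and continuity, $\widehat F=\mathcal S\widehat F$ on $\Sigma$. In particular, $\widehat F$ is smooth.

Thus, for each $j$, the smooth function $r_j=u_j/x_j$ has the property that $|r_j-c|$ is smooth on $\Sigma$ for every $c$. Choosing $c=r_j(x_0)$ shows that $\nabla r_j(x_0)=0$ at every $x_0\in\Sigma$. So each $r_j$ is constant, and $u$ is linear on $\Sigma$. By analyticity, $f(x)=f(0)e^{-Ax\cdot x/2}$ on $\mr^n$ for a symmetric matrix $A$. Since $f$ is invariant and decays, $A\in\mathcal A$.
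\end{proof}

The passage to the semigroup is the change of variables used in \cite{NT}.

\begin{proof}[Proof of Theorem \ref{T4}]
Put $r=e^{-t}$ and $s=1-r^2$. The Mehler formula \cite{R98} reads
\[
P_tf(y)=s^{-N/2}e^{-\frac{r^2|y|^2}{2s}}\,\cL h(ry/s),\qquad h(x):=f(x)e^{-\frac{|x|^2}{2s}} .
\]
Suppose first that $p=s$ and $q=-s/r^2=1-e^{2t}$, so that $q=p/(p-1)$. Then $\|h\|_p=\|f\|_{L^p(\mu_w)}$, and by truncation we may assume that this is finite. The Gaussian factors in $(P_tf)^q\,d\mu_w$ cancel, and $(s/r)^2=p|q|$. Hence Theorem \ref{T3} gives
\[
\|P_tf\|_{L^q(\mu_w)}=p^{-\frac N2}(p|q|)^{\frac N{2q}}\|\cL h\|_q\ge p^{\frac N2(\frac1p+\frac1q-1)}\|h\|_p=\|f\|_{L^p(\mu_w)} .
\]
Smaller values of $p$ and larger values of $q$ follow from Jensen's inequality.

For the converse, take $f=e^{a|x|^2/2}$ with $a<1/s$. By (D3),
\[
P_tf(y)=(1-as)^{-N/2}\exp\Bigl(\frac{ar^2}{1-as}\,\frac{|y|^2}2\Bigr).
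\]
If $p>s$, let $a\uparrow1/p$. Then $\|f\|_{L^p(\mu_w)}\to\infty$, while $\|P_tf\|_{L^q(\mu_w)}$ stays bounded. If $q<-s/r^2$, then $qar^2/(1-as)>1$ for $a$ sufficiently negative. For such $a$ we have $\|P_tf\|_{L^q(\mu_w)}=0<\|f\|_{L^p(\mu_w)}$.
\end{proof}

\end{document}
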